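\documentclass[11pt,reqno,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\DQ}{\mathbb{DQ}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\LARGE\textbf{A short proof of the solvability theorem\\[3pt]
for a system of dual quaternion matrix equations}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quotation}
\noindent\textbf{Abstract:}
Xie and Wang characterized the consistency of the dual quaternion matrix
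system $AX=B$, $XC=D$ by Moore--Penrose inverses and by ranks, and found its
general solution. We give a short, self-contained proof of their whole
theorem, for arbitrary matrices of compatible sizes. The system is solved by
three applications of Cecioni's classical lemma on the same system over the
quaternions. No theorem on pairs of two-sided equations is needed, and the
rank conditions are read off directly. The proof also gives a shorter
criterion and removes three of the five free matrices from the general
solution. We apply the criterion to $\eta$-Hermitian solutions of $AX=B$ and
illustrate it by an example.

\medskip
\noindent\textbf{Keywords:} Dual quaternion; Matrix equation; Moore--Penrose
inverse; Rank; General solution
\end{quotation}

\section{\textbf{Introduction}}

Hamilton's quaternions \cite{Hamilton} describe rotations of space.
Clifford \cite{Clifford} adjoined to them a central element of square zero,
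and the resulting dual quaternions describe rotations and translations
together. Their use in problems such as hand-eye calibration
\cite{Daniilidis} has led to the study of linear matrix equations over this
ring.

One of the oldest systems of matrix equations is
\begin{equation}\label{sys}
\left\{\begin{array}{l}AX=B,\\ XC=D.\end{array}\right.
\end{equation}
Over a field, it is consistent exactly when each equation is consistent and
$AD=BC$. This goes back to Cecioni \cite{Cecioni}; see \cite{RaoMitra} for
the general solution, \cite{Khatri} for Hermitian solutions and \cite{Mitra}
for solutions of least rank. Over the dual quaternions this criterion is no
longer sufficient. Xie and Wang \cite[Theorem 3.2]{XW} found the correct
conditions and the general solution. Later papers treat $AXB=C$ \cite{CWX},
$AX-YB=C$ \cite{XWH}, and larger systems that contain \eqref{sys}. The latter
are due to Jin et al.\ (see \cite[Lemma 2.2]{Wu}) and to Wu et al.\ \cite{Wu},
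who combine the result of Jin et al.\ with theorems on Sylvester-type
equations in two and three unknowns.

The proof in \cite{XW} separates the standard and infinitesimal parts of
\eqref{sys} and substitutes the general solution of the former into the
latter. This leaves a pair of two-sided equations $A_iUB_i=C_i$ $(i=2,3)$,
which is solved by a result quoted from He and Wang \cite{HW}. The rank
conditions are then obtained by chains of block eliminations. We keep the
opening substitution of \cite{XW} and replace the rest. Our observation is
that, because $AD=BC$, the two-sided pair can be exchanged for the one-sided
pair $A_2U=C_2$, $UB_3=C_3$. This is again a system of the form \eqref{sys},
now over the quaternions, so Cecioni's lemma finishes the solution. The three
conditions of that lemma also account for the rank equalities. We have not
seen this reduction in earlier work.

Section 2 recalls the definitions and proves the two classical lemmas that we
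use. Section 3 contains the theorem, its proof and an application to
$\eta$-Hermitian solutions. An example follows in Section 4, and Section 5
concludes.

We write $\HH^{m\times n}$ and $\DQ^{m\times n}$ for the $m\times n$ matrices
over the quaternions and the dual quaternions. A quaternion matrix $M$ has
rank $r(M)$, conjugate transpose $M^*$ and Moore--Penrose inverse $M^\dagger$.
Thus $MM^\dagger M=M$, $M^\dagger MM^\dagger=M^\dagger$, and $MM^\dagger$,
$M^\dagger M$ are Hermitian. The matrices
\[
L_M=I-M^\dagger M,\qquad R_M=I-MM^\dagger
\]
are orthogonal projectors, that is, Hermitian idempotents. The solutions of
$MY=0$ are the matrices $L_MV$, and those of $YM=0$ are the matrices $VR_M$.
An orthogonal projector $W$ satisfies $W^\dagger=W$ and $L_W=R_W=I-W$.

\section{\textbf{Preliminary}}

\subsection{Dual quaternions and dual quaternion matrices}

A dual quaternion is an expression $a_0+a_1\epsilon$ with $a_0,a_1\in\HH$,
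where $\epsilon$ commutes with quaternions and $\epsilon^2=0$. Every dual
quaternion matrix is uniquely $A=A_0+A_1\epsilon$, with standard part $A_0$
and infinitesimal part $A_1$ over $\HH$, and
\[
AX=A_0X_0+(A_0X_1+A_1X_0)\epsilon .
\]
Put $A^*=A_0^*+A_1^*\epsilon$ and, for $\eta\in\{\qi,\qj,\qk\}$, put
$A^{\eta^*}=-\eta A^*\eta$. Since $\eta^*=-\eta$ and $\eta^2=-1$, the map
$A\mapsto A^{\eta^*}$ is a real-linear involution that reverses products. As
in \cite{XW}, a matrix fixed by this map is called $\eta$-Hermitian.

\subsection{Two classical lemmas}

All matrices in this subsection are over $\HH$ and have compatible sizes.

\begin{lemma}[\cite{Cecioni,RaoMitra}]\label{cec}
The system $MY=N$, $YS=T$ is consistent if and only if
\[
R_MN=0,\qquad TL_S=0,\qquad MT=NS.
\]
Its solutions are then $Y=M^\dagger N+L_MTS^\dagger+L_MVR_S$, with $V$
arbitrary.
\end{lemma}

\begin{proof}
The conditions are necessary because $R_MM=0$, $SL_S=0$ and $M(YS)=(MY)S$.
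If they hold, the stated $Y$ satisfies $MY=MM^\dagger N=N$ and
$YS=M^\dagger MT+L_MT=T$. Every solution $Y$ is obtained by taking $V=Y$,
since $Y=M^\dagger(MY)+L_M(YS)S^\dagger+L_MYR_S$.
\end{proof}

\begin{lemma}[cf.\ \cite{Roth,MS}]\label{rank}
The following equivalences hold.
\begin{enumerate}
\item[(a)] $r\begin{bmatrix}M&N\end{bmatrix}=r(M)\iff MY=N$ is consistent
$\iff R_MN=0$. Likewise,\\
$r\begin{bmatrix}S\\T\end{bmatrix}=r(S)\iff YS=T$ is consistent
$\iff TL_S=0$.
\item[(b)] $r\begin{bmatrix}F&M\\S&0\end{bmatrix}=r(M)+r(S)\iff R_MFL_S=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditions in (a) say that the columns of $N$ lie in the right column
space of $M$, respectively that the rows of $T$ lie in the left row space of
$S$. For (b), the null space of the block matrix consists of the pairs $(x,y)$
with $Sx=0$ and $Fx=-My$. The map $(x,y)\mapsto x$ sends it into $\ker S$,
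with kernel isomorphic to $\ker M$. By the rank--nullity theorem, the rank
equality holds exactly when this map is onto. That means that $F$ sends
$\ker S$ into the column space of $M$, i.e., $R_MFL_S=0$.
\end{proof}

\section{\textbf{The solution of \eqref{sys} and its applications}}

We state the theorem of Xie and Wang in their notation. Statement (4) and
formula \eqref{Ushort} are additions that come out of our proof.

\begin{theorem}\label{main}
Let $A\in\DQ^{m\times n}$, $B\in\DQ^{m\times k}$, $C\in\DQ^{k\times l}$ and
$D\in\DQ^{n\times l}$. Put $Z=A_0^\dagger B_0+L_{A_0}D_0C_0^\dagger$ and
\begin{gather*}
A_{11}=A_1L_{A_0},\quad B_{11}=B_1-A_1Z,\quad C_{11}=R_{C_0}C_1,\quad
D_{11}=D_1-ZC_1,\\
A_2=R_{A_0}A_{11},\quad B_2=R_{C_0},\quad C_2=R_{A_0}B_{11},\\
A_3=L_{A_0},\quad B_3=C_{11}L_{C_0},\quad C_3=D_{11}L_{C_0},\\
A_{00}=A_3L_{A_2},\quad B_{00}=R_{B_2}B_3,\quad
C_{00}=C_3-A_3A_2^\dagger C_2B_2^\dagger B_3,\quad D_{00}=R_{A_{00}}A_3,\\
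\begin{aligned}
\Phi={}&A_2^\dagger C_2B_2^\dagger+L_{A_2}A_{00}^\dagger C_{00}B_3^\dagger\\
&-L_{A_2}A_{00}^\dagger A_3D_{00}^\dagger R_{A_{00}}C_{00}B_3^\dagger
+D_{00}^\dagger R_{A_{00}}C_{00}B_{00}^\dagger R_{B_2}.
\end{aligned}
\end{gather*}
The following statements are equivalent.
\begin{enumerate}
\item The system \eqref{sys} is consistent.
\item The following equalities hold:
\begin{gather}
R_{A_0}B_0=0,\qquad D_0L_{C_0}=0,\label{c1}\\
A_0D_0=B_0C_0,\qquad A_0D_1-B_0C_1=B_1C_0-A_1D_0,\label{c2}\\
\begin{gathered}
R_{A_2}C_2=0,\quad C_2L_{B_2}=0,\quad R_{A_3}C_3=0,\quad C_3L_{B_3}=0,\\
R_{A_{00}}C_{00}L_{B_{00}}=0.
\end{gathered}\label{c3}
\end{gather}
\item The equalities \eqref{c2} hold, and
\begin{gather}
r\begin{bmatrix}A_0&B_0\end{bmatrix}=r(A_0),\qquad
r\begin{bmatrix}C_0\\D_0\end{bmatrix}=r(C_0),\label{r1}\\
r\begin{bmatrix}A_0&B_1&A_1\\0&B_0&A_0\end{bmatrix}
=r\begin{bmatrix}A_0&A_1\\0&A_0\end{bmatrix},\qquad
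r\begin{bmatrix}A_0&A_1D_0-B_1C_0\end{bmatrix}=r(A_0),\label{r2}\\
r\begin{bmatrix}C_0\\B_0C_1-A_0D_1\end{bmatrix}=r(C_0),\qquad
r\begin{bmatrix}C_0&0\\D_1&D_0\\C_1&C_0\end{bmatrix}
=r\begin{bmatrix}C_0&0\\C_1&C_0\end{bmatrix},\label{r3}\\
r\begin{bmatrix}B_1C_1-A_1D_1&A_0&B_1C_0-A_1D_0\\C_0&0&0\\
B_0C_1-A_0D_1&0&0\end{bmatrix}=r(A_0)+r(C_0).\label{r4}
\end{gather}
\item Each of the equations $AX=B$ and $XC=D$ is consistent, $AD=BC$, and
\[
R_{A_0}(A_1D_1-B_1C_1)L_{C_0}=0.
\]
\end{enumerate}
When they hold, the general solution of \eqref{sys} is $X=X_0+X_1\epsilon$,
where
\begin{align}
X_0&=Z+L_{A_0}UR_{C_0},\label{X0}\\
X_1&=A_0^\dagger(B_{11}-A_{11}UR_{C_0})
+L_{A_0}(D_{11}-L_{A_0}UC_{11})C_0^\dagger+L_{A_0}U_1R_{C_0},\label{X1}\\
U&=\Phi+L_{A_2}L_{A_{00}}U_2+U_3R_{B_{00}}R_{B_2}+L_{A_2}U_4R_{B_3}
+L_{A_3}U_5R_{B_2},\label{Ulong}
\end{align}
and $U_1,\dots,U_5\in\HH^{n\times k}$ are arbitrary. The same solutions are
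obtained if \eqref{Ulong} is replaced by
\begin{equation}\label{Ushort}
U=A_2^\dagger C_2+L_{A_2}C_3B_3^\dagger+L_{A_2}U_4R_{B_3}.
\end{equation}
\end{theorem}

\begin{proof}
Condition \eqref{c2} is $AD=BC$ written in parts. By Lemma \ref{rank}(a),
both \eqref{c1} and \eqref{r1} say that $A_0X_0=B_0$ and $X_0C_0=D_0$ are
separately consistent. So each of the four statements implies \eqref{c1},
\eqref{c2} and \eqref{r1}, and we assume these throughout. We show that each
statement is then equivalent to
\begin{equation}\label{star}
R_{A_2}C_2=0,\qquad C_3L_{B_3}=0,\qquad A_2C_3=C_2B_3.
\end{equation}

Write $P=L_{A_0}$ and $Q=R_{C_0}$. By Lemma \ref{cec}, $A_0Z=B_0$ and
$ZC_0=D_0$. Hence the common value $E$ of the two sides of the second equality
in \eqref{c2} is
\begin{equation}\label{E}
E=A_0D_{11}=B_{11}C_0.
\end{equation}
It follows that $C_2C_0=R_{A_0}E=0$ and $A_0C_3=EL_{C_0}=0$. Together with the
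definitions of $A_2$ and $B_3$, this gives
\begin{equation}\label{key}
C_2Q=C_2,\qquad PC_3=C_3,\qquad A_2P=A_2,\qquad QB_3=B_3.
\end{equation}

\medskip\noindent\textbf{Part 1.} \emph{Statement} (1) \emph{and the general
solution.}
By Lemma \ref{cec}, the standard part of \eqref{sys} has the solutions
$X_0=Z+PUQ$. For such an $X_0$, the infinitesimal part is
\[
A_0X_1=B_{11}-A_{11}UQ,\qquad X_1C_0=D_{11}-PUC_{11}.
\]
Apply Lemma \ref{cec} to this system in $X_1$. Its third condition holds for
every $U$, by \eqref{E} and $A_0P=0$, $QC_0=0$. Its first two conditions are
\begin{equation}\label{two}
A_2UQ=C_2,\qquad PUB_3=C_3,
\end{equation}
and when they hold, the solutions $X_1$ are given by \eqref{X1}. Now compare
\eqref{two} with
\begin{equation}\label{one}
A_2U=C_2,\qquad UB_3=C_3.
\end{equation}
By \eqref{key}, every solution of \eqref{one} solves \eqref{two}, and if $U$
solves \eqref{two}, then $PUQ$ solves \eqref{one}. The formulas \eqref{X0} and
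\eqref{X1} depend on $U$ only through $PUQ$, since $A_{11}=A_1P$ and
$C_{11}=QC_1$. They therefore give exactly the solutions of \eqref{sys} as $U$
runs over the solutions of \eqref{one}. By Lemma \ref{cec} once more,
\eqref{one} is consistent if and only if \eqref{star} holds, and its general
solution is \eqref{Ushort}.

\medskip\noindent\textbf{Part 2.} \emph{Statements} (3) \emph{and} (4).
By Lemma \ref{rank}(a), the first equality in \eqref{r2} and the second in
\eqref{r3} express the consistency of
\[
\begin{bmatrix}A_0&A_1\\0&A_0\end{bmatrix}\begin{bmatrix}X_1\\X_0\end{bmatrix}
=\begin{bmatrix}B_1\\B_0\end{bmatrix}
\quad\text{and of}\quad
\begin{bmatrix}X_1&X_0\end{bmatrix}\begin{bmatrix}C_0&0\\C_1&C_0\end{bmatrix}
=\begin{bmatrix}D_1&D_0\end{bmatrix},
\]
that is, of $AX=B$ and of $XC=D$. In the former, $X_0=Z+PV$, and $X_1$ exists
exactly when $R_{A_0}(B_1-A_1X_0)=C_2-A_2V$ vanishes. In the latter,
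$X_0=Z+VQ$, and $X_1$ exists exactly when $(D_1-X_0C_1)L_{C_0}=C_3-VB_3$
vanishes. So these two rank equalities are equivalent to the first two
conditions of \eqref{star}, respectively.

The other two equalities in \eqref{r2} and \eqref{r3} hold by \eqref{E}. Also
by \eqref{E}, the last block column in \eqref{r4} is the middle one times
$D_{11}$, and the last block row is $-B_{11}$ times the middle one. Delete
both. By Lemma \ref{rank}(b), \eqref{r4} is then equivalent to
$R_{A_0}(A_1D_1-B_1C_1)L_{C_0}=0$. This is the third condition of
\eqref{star}, because \eqref{key} gives
\[
A_2C_3-C_2B_3=R_{A_0}(A_1D_{11}-B_{11}C_1)L_{C_0}
=R_{A_0}(A_1D_1-B_1C_1)L_{C_0}.
\]

\medskip\noindent\textbf{Part 3.} \emph{Statement} (2) \emph{and formula}
\eqref{Ulong}.
It remains to evaluate the auxiliary matrices. Since $A_3=P$ and $B_2=Q$ are
orthogonal projectors, \eqref{key} gives
\[
C_2L_{B_2}=0,\qquad R_{A_3}C_3=0,\qquad B_{00}=0.
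\]
From $A_2P=A_2$ and $A_2^\dagger=A_2^*(A_2^\dagger)^*A_2^\dagger$ we get
$PA_2^\dagger=A_2^\dagger$. Hence
\[
A_{00}=P-A_2^\dagger A_2=L_{A_2}P,\qquad D_{00}=A_2^\dagger A_2,\qquad
C_{00}=C_3-A_2^\dagger C_2B_3=PC_{00}.
\]
Thus $A_{00}$ and $D_{00}$ are orthogonal projectors, $A_{00}PD_{00}=0$, and
$A_{00}C_{00}=L_{A_2}C_{00}=L_{A_2}C_3$. Consequently
\[
R_{A_{00}}C_{00}L_{B_{00}}=C_{00}-L_{A_2}C_3=A_2^\dagger(A_2C_3-C_2B_3).
\]
If $R_{A_2}C_2=0$, then $A_2$ times this matrix is $A_2C_3-C_2B_3$. So
\eqref{c3} is equivalent to \eqref{star}.

The same identities show that the last two terms of $\Phi$ vanish and that
$\Phi=A_2^\dagger C_2+L_{A_2}C_3B_3^\dagger$. Finally, the terms of
\eqref{Ulong} containing $U_2$, $U_3$ and $U_5$ contribute nothing to $PUQ$,
since $PL_{A_2}L_{A_{00}}=A_{00}L_{A_{00}}=0$ and $R_{B_2}Q=0$. Hence
\eqref{Ulong} and \eqref{Ushort} give the same solutions $X$.
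\end{proof}

\begin{remark}
The proof shows that $C_2L_{B_2}=0$, $R_{A_3}C_3=0$, the second equality in
\eqref{r2} and the first in \eqref{r3} all follow from \eqref{c1} and
\eqref{c2}. They may be omitted from the theorem.
\end{remark}

Taking $C$ and $D$ to be zero, or $A$ and $B$ to be zero, recovers the results
of \cite{XW} on the single equations $AX=B$ and $XC=D$. Statement (4) also
gives a compact criterion for $\eta$-Hermitian solutions. We use the standard
averaging argument, which \cite{XW} applies in the case $B=B^{\eta^*}$.

\begin{corollary}
Let $A,B\in\DQ^{m\times n}$ and $\eta\in\{\qi,\qj,\qk\}$. The equation $AX=B$
has an $\eta$-Hermitian solution if and only if it is consistent and
\[
AB^{\eta^*}=BA^{\eta^*},\qquad
R_{A_0}\bigl(A_1B_1^{\eta^*}-B_1A_1^{\eta^*}\bigr)L_{A_0^{\eta^*}}=0.
\]
The $\eta$-Hermitian solutions are then the matrices
$\frac12(X+X^{\eta^*})$, where $X$ runs over the solutions of \eqref{sys} with
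$C=A^{\eta^*}$ and $D=B^{\eta^*}$.
\end{corollary}

\begin{proof}
For these $C$ and $D$, the map $X\mapsto X^{\eta^*}$ interchanges the
solutions of $AX=B$ with those of $XC=D$. So an $\eta$-Hermitian solution of
$AX=B$ solves \eqref{sys}, and if $X$ solves \eqref{sys}, then
$\frac12(X+X^{\eta^*})$ is an $\eta$-Hermitian solution of $AX=B$. Now apply
statement (4) of Theorem \ref{main}.
\end{proof}

\section{\textbf{Numerical example}}

The following example shows that the last condition in statement (4) does not
follow from the others.

\begin{example}
For $\delta\in\HH$, let
\[
A=\begin{bmatrix}\qi&0\\0&\qj\epsilon\end{bmatrix},\quad
B=\begin{bmatrix}\qi&\qk\\\qi\epsilon&\qj\epsilon\end{bmatrix},\quad
C=\begin{bmatrix}\qk&0\\0&\qi\epsilon\end{bmatrix},\quad
D=\begin{bmatrix}\qk&-\qk\epsilon\\-1&\delta\epsilon\end{bmatrix}.
\]
For every $\delta$ we have
\[
A\begin{bmatrix}1&\qj\\\qk&1\end{bmatrix}=B,\qquad
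\begin{bmatrix}1&\qj\\\qk&-\delta\qi\end{bmatrix}C=D,\qquad
AD=BC=\begin{bmatrix}-\qj&\qj\epsilon\\-\qj\epsilon&0\end{bmatrix}.
\]
On the other hand,
$R_{A_0}(A_1D_1-B_1C_1)L_{C_0}=\diag(0,\qj(\delta-\qi))$. So \eqref{sys} is
consistent exactly when $\delta=\qi$. For this value,
\[
Z=\begin{bmatrix}1&\qj\\\qk&0\end{bmatrix},\qquad
A_2=C_2=\diag(0,\qj),\qquad B_3=C_3=\diag(0,\qi),
\]
and \eqref{X0}, \eqref{X1} and \eqref{Ushort} give the general solution
\[
X=\begin{bmatrix}1&\qj\\\qk&1+q\epsilon\end{bmatrix},\qquad q\in\HH.
\]
\end{example}

\section{\textbf{Conclusion}}

Under the necessary conditions \eqref{c1} and \eqref{c2}, the dual quaternion
system \eqref{sys} reduces to the quaternion system $A_2U=C_2$, $UB_3=C_3$ of
the same form. Cecioni's three conditions for the reduced system say that
$AX=B$ is consistent, that $XC=D$ is consistent, and that
$R_{A_0}(A_1D_1-B_1C_1)L_{C_0}=0$. This reduction yields both sets of
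solvability conditions of Xie and Wang as well as their general solution. It
would be interesting to know whether the larger systems of \cite{Wu} admit a
similar reduction.

\end{document}
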